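# Global Games with Noisy Information Sharing and an Informative Prior: The Exact Small-Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global game with an informative prior, equilibrium is unique when private information is precise enough. Communication correlates what agents know, so it is usually expected to endanger uniqueness. We study symmetric binary-action global games in which the agents observe correlated Gaussian vectors of any dimension, provided that the joint noise of any two agents is nonsingular. This covers noisy private linear communication over any network in any number of rounds. We let the noise scale $\sigma$ tend to zero with the prior variance proportional to $\sigma$. For all but countably many prior means, the greatest and least equilibria converge to thresholds that are the extreme solutions of one scalar equation. The information structure enters this equation through a Cheeger-type constant. As a consequence, additional noisy information can only shrink the interval spanned by these thresholds and the Laplacian threshold. For linear payoffs, we also prove that the strict Morris–Shin condition for the game without communication gives limit uniqueness on every network that relays noisy copies of signals.

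## I. Introduction

Global games [1], [2] are used to model bank runs, currency attacks and protests because they often have a unique equilibrium. In the standard Gaussian model, each agent sees one private signal with noise of standard deviation $\sigma$, and all agents share a prior. When $\sigma$ is small, uniqueness is decided by the product $\gamma$ of $\sigma$ and the prior precision [2]–[4]. With $n$ agents, linear payoffs and prior mean $\mu$, the limiting thresholds solve

$$t=1+(n-1)\,\Phi\big(\gamma(t-\mu)/\sqrt2\big), \tag{1}$$

where $\Phi$ is the standard normal distribution function. The solution is unique for every $\mu$ exactly when $(n-1)\gamma\le2\sqrt\pi$. We call this the Morris–Shin condition.

A standing objection is that agents learn from each other. Public prices can restore multiplicity [5], and so can exact sharing of signals within a group [6]. Mahdavifar, Beirami, Touri and Shamma [7] introduced the model in which signals are shared over noisy channels. Working with a flat prior, they showed that no equilibrium is a threshold on the posterior mean, and they constructed a nonlinear threshold equilibrium when the noise is large. Their first result shows why (1) does not extend directly: an equilibrium is now an unknown surface in each agent's signal space.

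This paper finds the equation that replaces (1). We use an informative prior, under which uniqueness can fail even without communication, and ask whether communication helps or hurts. All of our results concern the limit $\sigma\to0$ at fixed $\gamma$. The contributions are as follows.

- For symmetric payoffs and any Gaussian information structure with pairwise nonsingular noise, we construct a function $\Psi$ by a variational formula. For all but countably many $\mu$, the extremal equilibria converge to the extreme solutions of $t=\Psi(\gamma(t-\mu))$. Strategies are not assumed to be monotone or symmetric.
- Within this class, more information moves $\Psi$ toward the Laplacian threshold. Hence noisy linear communication sustains no threshold outside the interval spanned by the Laplacian threshold and those sustainable without communication. We prove this bound uniformly over protocols, however long or accurate.
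- For linear payoffs, the strict Morris–Shin condition gives limit uniqueness for every prior mean under every protocol that relays noisy copies of signals. For the sharing pattern of [7], the uniqueness region is strictly larger, and it grows without bound as the channels improve.

The closest work on communication with an informative prior that we know is by de Martí and Milán [8]. They treat large sparse networks, in which the correlations created by sharing vanish. Those correlations are our subject. Rospuskova, Tamuz and Zhang [9] study exact sharing of binary signals. Basak, Deb and Kuvalekar [10] show that making signals more similar, with fixed marginals, expands the set of symmetric equilibria. Bergemann and Morris [11] show that more information shrinks the set of Bayes correlated equilibria, which does not imply such a comparison for Bayesian Nash equilibria.

Several ideas are borrowed. The reduction to a translation-invariant local game follows Frankel, Morris and Pauzner [12]. Rank beliefs come from [2], [13], and the duality between random orderings of agents and potentials from [14], [15]. We solve the local game by the vanishing discount method [16] together with doubling of variables [17].

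Section II describes the model, Section III states the results, and Section IV proves them. Section V treats the complete network, and Section VI concludes.

## II. Problem Setup

There are $n\ge2$ agents. Agent $i$ takes the risky action $\alpha_i=1$ or the safe action $\alpha_i=0$, and receives

$$u_i(\alpha)=\alpha_i\Big(h\Big(\sum_{j=1}^n\alpha_j\Big)-\theta\Big).$$

Here $h$ is nondecreasing and $W:=h(n)-h(1)>0$. The *linear payoff* $h(k)=k$ is the one used in [7]. The *Laplacian threshold* is $t^*:=\frac1n\sum_{k=1}^nh(k)$.

*Observations.* We allow the following information structures.

**Assumption 1.** The fundamental is $\theta\sim\mathcal N(\mu,\sigma/\gamma)$ with $\sigma,\gamma>0$. Agent $i$ observes the vector

$$y_i=\theta\, b_i+\sigma C_iZ,$$

where $b_i\ne0$ and $Z$ is a standard Gaussian vector in $\mathbb R^N$ independent of $\theta$. For all $i\ne j$, the rows of $C_i$ and $C_j$ together are linearly independent.

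The main examples come from communication. Agent $i$ first observes $x_i=\theta+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables. Finitely many messages are then sent, each to one receiver.

- In a *linear protocol*, each message is a linear combination of the sender's current observations, plus fresh Gaussian noise of standard deviation $r\sigma$. The ratio $r>0$ may vary between messages.
- A *relay protocol* is a linear protocol in which each message is a noisy copy of a single observation of the sender.

Every observation contains fresh noise, so linear protocols satisfy Assumption 1. The sharing pattern of [7] is the one-round relay protocol on the complete network.

We write $\beta_i:=b_i^\top(C_iC_i^\top)^{-1}b_i$ for the precision of $y_i$, in units of $\sigma^{-2}$. The same quantity for the pooled vector $(y_i,y_j)$ is $\beta_{ij}$.

*Equilibrium.* A pure strategy profile is a family $A=(A_i)$ of Borel sets on which the risky action is taken. Agent $i$'s gain from that action is

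$$\Pi_i[A](y)=E\Big[h\Big(1+\sum_{j\ne i}1_{A_j}(y_j)\Big)-\theta\ \Big|\ y_i=y\Big].$$

Call $A$ *self-supporting* if $\Pi_i[A]\ge0$ on $A_i$ for all $i$.

Start from the full sets and iterate $A_i\mapsto\{\Pi_i[A]\ge0\}$. The iterates decrease to a profile $\overline A$, which is an equilibrium by dominated convergence. By induction, $\overline A$ contains every self-supporting profile. Starting from the empty sets and using a strict inequality gives the least equilibrium $\underline A$. As in [18], all rationalizable strategies, and so all mixed equilibria, lie between these two. Put

$$\overline p_i(t)=P(y_i\in\overline A_i\mid\theta=t),\qquad \underline p_i(t)=P(y_i\in\underline A_i\mid\theta=t).$$

We say that *limit uniqueness* holds if there is a $t_0$ such that, as $\sigma\to0$, all these probabilities tend to $1$ for $t<t_0$ and to $0$ for $t>t_0$.

*The rank function.* An *estimator* for agent $i$ is a Borel function $T_i$ with $T_i(y+sb_i)=T_i(y)+s$ for all real $s$. Its error at unit noise is $X_i=T_i(C_iZ)$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered errors. If $Ee^{\kappa X_i}<\infty$ for all $i$, put

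$$\Lambda_\kappa(X)=\frac{E\sum_kh(k)\,e^{\kappa X_{(k)}}}{E\sum_ke^{\kappa X_{(k)}}}.$$

**Definition 1.** The *rank function* of the information structure is

$$\Psi(\kappa)=\inf_X\Lambda_\kappa(X)\quad(\kappa\ge0),\qquad \Psi(\kappa)=\sup_X\Lambda_\kappa(X)\quad(\kappa\le0).$$

Both expressions give $\Psi(0)=t^*$.

**Remark.** For the linear payoff, the definition becomes

$$\Psi(\kappa)=t^*+\operatorname{sgn}(\kappa)\,\inf_X\frac{\sum_{i<j}E\,|e^{\kappa X_i}-e^{\kappa X_j}|}{2\sum_iEe^{\kappa X_i}}. \tag{2}$$

The infimum is a ratio of total variation to total mass, like a Cheeger constant. It measures how closely the agents can make their estimates agree.

## III. Main Results

The data $n,h,\mu,\gamma$ are fixed as $\sigma\to0$. So are $b_i$ and $C_i$, except in Theorem 3.

### A. The Limiting Thresholds

**Theorem 1.** *Under Assumption 1, $\Psi$ is continuous with values in $[h(1),h(n)]$. Let $t^-$ and $t^+$ be the smallest and largest solutions of*

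$$t=\Psi\big(\gamma(t-\mu)\big). \tag{3}$$

*As $\sigma\to0$, the following hold for every agent $i$.*

*(a) $\overline p_i(t)\to0$ for $t>t^+$, and $\underline p_i(t)\to1$ for $t<t^-$. In particular, limit uniqueness holds if (3) has only one solution.*

*(b) If $s<\Psi(\gamma(s-\mu))$, then $\overline p_i(t)\to1$ for all $t<s$. If $s>\Psi(\gamma(s-\mu))$, then $\underline p_i(t)\to0$ for all $t>s$.*

*(c) For all but countably many $\mu$, the bounds in (a) are attained: $\overline p_i(t)\to1$ for $t<t^+$, and $\underline p_i(t)\to0$ for $t>t^-$.*

Without communication, the rank function will turn out to be

$$\Psi_0(\kappa)=E\,h\big(1+\#\{j\ne1:\xi_j\le\xi_1+\kappa\}\big). \tag{4}$$

For the linear payoff, (3) is then exactly (1).

### B. The Effect of Additional Information

Let $J$ be the smallest interval containing $t^-$, $t^+$ and $t^*$. A structure $(y_i')$ *refines* $(y_i)$ if each $y_i$ is a fixed linear function of $y_i'$. For example, adding messages to a protocol refines it.

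**Theorem 2.** *Suppose that two structures satisfy Assumption 1 and that the primed one refines the other. Then $\Psi'(\kappa)$ lies between $t^*$ and $\Psi(\kappa)$ for every $\kappa$, and $J'\subseteq J$.*

Theorem 2 fixes the protocol before the noise vanishes. One might suspect that channels whose noise vanishes much faster than $\sigma$ would act like exact sharing. They do not. Let $J_0$ be the interval $J$ of the game without communication.

**Theorem 3.** *If $\max J_0<t_1<t_2$, then for every $i$,*

$$\lim_{\sigma\to0}\ \sup\int_{t_1}^{t_2}\overline p_i(t)\,dt=0.$$

*The supremum is over all structures, of any dimension, that satisfy Assumption 1 and in which each $y_j$ contains $x_j$. If $t_1<t_2<\min J_0$, the same holds for $1-\underline p_i$.*

Nonsingularity cannot be dropped. If all agents observe $(x_1,\dots,x_n)$ exactly, then every threshold in $[h(1),h(n)]$ on the common posterior mean is an equilibrium.

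### C. Uniqueness on Every Network

Theorem 2 controls the size of $\Psi-t^*$. Uniqueness for every prior mean requires control of its slope.

**Theorem 4.** *Let $h(k)=k$, let Assumption 1 hold, and put*

$$\Delta_{ij}=\Big(\frac1{\beta_i}+\frac1{\beta_j}-\frac2{\beta_{ij}}\Big)^{1/2}.$$

*Then $\Psi$ is Lipschitz with constant at most $\max_i\sum_{j\ne i}\Delta_{ij}/(2\sqrt\pi)$. Every relay protocol has $\Delta_{ij}\le1$. Consequently, if*

$$(n-1)\gamma<2\sqrt\pi,$$

*then limit uniqueness holds for every prior mean under every relay protocol.*

The constant is sharp, as the protocol with no messages shows. Every linear protocol has $\beta_i\ge1$ and so $\Delta_{ij}\le\sqrt2$. For these, the condition $(n-1)\gamma<\sqrt{2\pi}$ suffices.

## IV. Proofs

We first split each observation into an estimate of $\theta$ and a part that does not depend on $\theta$.

**Lemma 5.** *There are subspaces $D_i\subset\mathbb R^N$, with orthogonal projections $P_i$, and vectors $e_i\perp D_i$ with $|e_i|^2=1/\beta_i$, such that observing $y_i$ is equivalent to observing*

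$$m_i=\theta+\sigma\langle e_i,Z\rangle,\qquad d_i=P_iZ.$$

*Moreover:*

1. *The errors of estimators are exactly the variables $\langle e_i,Z\rangle-v_i(P_iZ)$ with $v_i$ Borel.*
2. *For $i\ne j$, we have $\|P_jP_i\|<1$, and the component $\nu_{ij}$ of $e_i-e_j$ orthogonal to $D_i+D_j$ is nonzero.*
3. *Let $\lambda_i=1/(1+\gamma\sigma|e_i|^2)$. Given $(m_i,d_i)=(m,d)$, the mean of $\theta$ is $\lambda_im+(1-\lambda_i)\mu$. The vector $Z$ is conditionally Gaussian, with mean $d+\lambda_i\gamma(m-\mu)e_i$ and covariance $I-P_i-(1-\lambda_i)e_ie_i^\top/|e_i|^2$.*

The proof is in the Appendix. Write $\bar e=\max_i|e_i|$, and define

$$Z^\kappa_{i,d}=d+\kappa e_i+(I-P_i)Z.$$

The law of this vector has two interpretations.

- If $\sigma\to0$ and $m\to t$, the posterior law of $Z$ at type $(m,d)$ approaches it, with $\kappa=\gamma(t-\mu)$. The convergence is in total variation and is uniform in $d$.
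- It is the law of $Z$ given $P_iZ=d$, reweighted by $e^{\kappa\langle e_i,Z\rangle}$.

### A. Proof of Theorem 1

Near a state $t$, consider strategies of the form $m_j\le t+\sigma g_j(d_j)$. We find functions $g_j$ under which all marginal types with bounded $d_j$ expect nearly the same value of $h$, and we identify that value as $\Psi$. These strategies then bound the greatest equilibrium from both sides.

Fix $\kappa$. For bounded Borel functions $g_j:D_j\to\mathbb R$, put

$$F_i[g](u,d)=E\,h\Big(1+\#\big\{j\ne i:\ g_j(P_jZ^\kappa_{i,d})+\langle e_i-e_j,Z^\kappa_{i,d}\rangle\ge u\big\}\Big).$$

This is the limiting expectation of $h$ for the type $(t+\sigma u,d)$. It is nondecreasing in $g$ and nonincreasing in $u$. It is unchanged when the same constant is added to $u$ and to every $g_j$.

The variable $\langle\nu_{ij},Z^\kappa_{i,d}\rangle$ is Gaussian with variance $|\nu_{ij}|^2>0$. It is independent of the projection of $Z^\kappa_{i,d}$ on $D_i+D_j$. Hence $F_i$ is Lipschitz in $u$, with a constant $L$ that does not depend on $g$, $d$ or $\kappa$.

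**Lemma 6.** *For each $\delta>0$, there is a unique bounded Borel profile $g^\delta$ satisfying*

$$\delta g_i^\delta(d)=F_i[g^\delta]\big(g^\delta_i(d),d\big)\quad\text{for all }i,d. \tag{5}$$

*The functions $\psi_i^\delta:=\delta g_i^\delta$ take values in $[h(1),h(n)]$ and are Lipschitz with constant $\bar e\sqrt{L\delta}$.*

*Proof.* Let $(Bg)_i(d)$ be the unique solution $u$ of $\delta u=F_i[g](u,d)$. The map $B$ is monotone and preserves bounded Borel profiles.

Suppose that $g\le g'+c$ with $c\ge0$. Put $u'=(Bg')_i(d)$ and $u=u'+cL/(L+\delta)$. Then

$$F_i[g](u,d)\le F_i[g'](u-c,d)\le\delta u'+\frac{Lc\delta}{L+\delta}=\delta u,$$

so $(Bg)_i(d)\le u$. Thus $B$ is a contraction in the supremum norm, and it has a unique fixed point $g=g^\delta$. The range of $\psi_i^\delta$ is clear from (5).

For the Lipschitz bound, fix $a>0$ and let

$$M=\sup_{i,\ d,z\in D_i}\Big(g_i(d+z)-g_i(d)-\frac{|z|^2}{2a}\Big)\in[0,\infty).$$

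Choose $(i,d,z)$ within $\eta$ of the supremum. Write $Y=Z^\kappa_{i,d}$, so that $Z^\kappa_{i,d+z}=Y+z$. For $j\ne i$,

$$g_j(P_jY+P_jz)-g_j(P_jY)\le M+\frac{|P_jz|^2}{2a},\qquad g_i(d+z)-g_i(d)\ge M-\eta+\frac{|z|^2}{2a}.$$

Also $\langle e_i-e_j,z\rangle=-\langle e_j,z-P_jz\rangle$. So, when $d$ is replaced by $d+z$, the quantity $g_j(P_jY)+\langle e_i-e_j,Y\rangle-g_i(d)$ increases by at most

$$\eta-\frac{|z-P_jz|^2}{2a}-\langle e_j,z-P_jz\rangle\le\eta+\frac{a\bar e^2}2.$$

By (5),

$$\delta(M-\eta)\le\delta g_i(d+z)-\delta g_i(d)\le L(\eta+a\bar e^2/2).$$

Letting $\eta\to0$ gives $\delta M\le La\bar e^2/2$. Hence, for all $i,d,z$,

$$\psi^\delta_i(d+z)-\psi_i^\delta(d)\le\frac{La\bar e^2}{2}+\frac{\delta|z|^2}{2a}.$$

Minimizing over $a$ completes the proof. ∎

**Lemma 7.** *As $\delta\to0$, each $\psi_i^\delta$ converges to the constant $\Psi(\kappa)$, uniformly on bounded sets. The function $\Psi$ is Lipschitz.*

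*Proof.* By Lemma 6, every sequence $\delta\to0$ has a subsequence along which each $\psi_i^\delta$ converges to a constant $c_i$, uniformly on bounded sets. It suffices to show that $c_i=\Psi(\kappa)$.

*The constants agree.* Let $S$ be the set of agents with the largest $c_i$, and suppose that $i\in S$ and $j\notin S$. Then $g_i^\delta(d)-g_j^\delta(d')\to+\infty$ for all $d,d'$. This holds for every such pair, so (5) and dominated convergence give

$$c_i\le h(|S|)\le h(|S|+1)\le c_j.$$

This is a contradiction. Write $c$ for the common value.

*The common value is $\Psi(\kappa)$.* Put

$$X_i^\delta=\langle e_i,Z\rangle-g_i^\delta(P_iZ),\qquad R_i=\#\{j:X_j^\delta\le X_i^\delta\}.$$

Since $\nu_{ij}\neq0$, ties have probability zero, and $(R_i)$ is almost surely a permutation of $1,\dots,n$. By (5) and the second interpretation of $Z^\kappa_{i,d}$, every admissible family of errors $X$ satisfies

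$$E\big[e^{\kappa X_i}h(R_i)\big]=E\big[e^{\kappa X_i}\psi_i^\delta(P_iZ)\big]. \tag{6}$$

Let $\kappa\ge0$. The rearrangement inequality gives

$$\sum_ie^{\kappa X_i}h(R_i)\le\sum_kh(k)e^{\kappa X_{(k)}}.$$

Sum (6) over $i$ and let $\delta\to0$ with $X$ fixed. This gives $c\le\Lambda_\kappa(X)$, and so $c\le\Psi(\kappa)$.

For $X=X^\delta$, the rearrangement inequality is an equality. The variables $\langle e_i,Z\rangle$ and $P_iZ$ are independent, and $e^{-\kappa g_i^\delta}$ is a nonincreasing function of $\psi_i^\delta$. Chebyshev's association inequality therefore gives

$$E\big[e^{\kappa X_i^\delta}\psi_i^\delta(P_iZ)\big]\le E\big[e^{\kappa X^\delta_i}\big]\,E\psi_i^\delta(P_iZ).$$

Hence

$$\Psi(\kappa)\le\Lambda_\kappa(X^\delta)\le\max_iE\psi_i^\delta(P_iZ)\to c.$$

For $\kappa\le0$, both the rearrangement and the association inequalities are reversed, and again $c=\Psi(\kappa)$.

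*Continuity.* Replacing $\kappa$ by $\kappa'$ changes $F_i$ by at most $\eta=W\bar e|\kappa-\kappa'|$, by the total variation bound for shifted Gaussians. So the map $B'$ for $\kappa'$ satisfies $B'(g^\delta+\eta/\delta)\le g^\delta+\eta/\delta$. By monotone iteration, its fixed point is at most $g^\delta+\eta/\delta$. Letting $\delta\to0$ gives $\Psi(\kappa')\le\Psi(\kappa)+\eta$. ∎

Without communication, $D_i=\{0\}$ and (5) is solved by a common constant. This proves (4).

We return to the game. Fix $H>\max(|h(1)|,|h(n)|)+1$. For small $\sigma$, the risky action is strictly dominant when $m_i\le-H$.

We need one truncation estimate. Let $\rho=\max_{i\ne j}\|P_jP_i\|<1$, and consider a type with $|m|\le H$ and $|d|\le K$. Then $|d_j|\le\rho K+|Z-d|$, and $Z-d$ has bounded conditional second moment by Lemma 5. Markov's inequality gives

$$W\cdot P\big(|d_j|>K\text{ for some }j\ne i\ \big|\ m_i=m,\ d_i=d\big)\le C/K^2, \tag{7}$$

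where $C$ does not depend on $K$, $\sigma$ or the type.

*Part (a).* Fix $K$, and let

$$b_\sigma=\sup\{m:(m,d)\in\overline A_i\text{ for some }i\text{ and some }|d|\le K\}.$$

By dominance, $t_K:=\limsup_{\sigma\to0}b_\sigma$ lies in $[h(1),h(n)]$. Pass to a sequence along which $b_\sigma\to t_K$. Fix $\delta$, and let $g=g^\delta$ for $\kappa=\gamma(t_K-\mu)$.

Let $c_\sigma$ be the supremum of $m-\sigma g_i(d)$ over the same types. Choose one of them, $(m,d)\in\overline A_i$, with

$$m-\sigma g_i(d)\ge c_\sigma-\sigma^2.$$

Since $g$ is bounded, $m\to t_K$. An agent $j$ with $|d_j|\le K$ takes the risky action only if $m_j\le c_\sigma+\sigma g_j(d_j)$. Given the chosen type, this implies

$$g_j(P_jZ)+\langle e_i-e_j,Z\rangle\ge g_i(d)-\sigma.$$

By (7) and the convergence of the posterior,

$$0\le\Pi_i[\overline A](m,d)\le F_i[g](g_i(d)-\sigma,d)+C/K^2-t_K+o(1).$$

The first term on the right is at most $\psi_i^\delta(d)+L\sigma$. Let $\sigma\to0$ and then $\delta\to0$. By Lemma 7,

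$$t_K\le\Psi(\gamma(t_K-\mu))+C/K^2.$$

The numbers $t_K$ are nondecreasing in $K$, and their limit satisfies $t_\infty\le\Psi(\gamma(t_\infty-\mu))$. Since $\Psi$ is bounded and continuous, $t_\infty\le t^+$.

Now condition on $\theta=t>t^+$. Then $m_i\to t$ in probability, so $\limsup\overline p_i(t)\le P(|P_iZ|>K)$. Letting $K\to\infty$ gives $\overline p_i(t)\to0$.

*Part (b).* Let $\kappa=\gamma(s-\mu)$, and suppose that $3\eta:=\Psi(\kappa)-s>0$. Take any $K$ with $C/K^2\le\eta$. Choose $\delta$ so that $\psi_i^\delta(d)\ge\Psi(\kappa)-\eta$ whenever $|d|\le K$. Put $g=g^\delta$ and

$$A_i=\{m\le-H\}\cup\{|d|\le K,\ m\le s+\sigma g_i(d)\}.$$

We claim that $A$ is self-supporting for small $\sigma$. Otherwise, along some sequence $\sigma\to0$, there are types $(m,d)\in A_i$ with $\Pi_i[A](m,d)<0$. They satisfy $m>-H$ and $|d|\le K$, and we may assume that $m\to s'\le s$. Put $u=(m-s)/\sigma\le g_i(d)$. There are two cases.

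- If $s'=s$, then (7) and the convergence of the posterior give
$$\Pi_i[A](m,d)\ge F_i[g](u,d)-\eta-s-o(1)\ge\psi_i^\delta(d)-\eta-s-o(1)\ge\eta-o(1).$$
- If $s'<s$, then $u\to-\infty$, while the posterior laws of $Z$ are tight. With probability tending to one, every $j$ with $|d_j|\le K$ takes the risky action. Hence
$$\Pi_i[A](m,d)\ge h(n)-\eta-s'-o(1)\ge 2\eta-o(1).$$

Both cases are contradictions. Thus $A\subseteq\overline A$ for small $\sigma$, and $\liminf\overline p_i(t)\ge P(|P_iZ|\le K)$ for $t<s$. Let $K\to\infty$.

*Part (c).* Put $G(x)=\Psi(\gamma x)-x$, so that $t^+-\mu$ is the largest solution of $G(x)=\mu$. By (b), the claim for $\overline p_i$ holds if $G>\mu$ at points arbitrarily close to $t^+-\mu$. Otherwise $\mu$ is a local maximum value of $G$. There are only countably many such values, because each is the maximum of $G$ over an interval with rational endpoints.

*The least equilibrium.* Exchange the two actions and replace $(\theta,Z)$ by $(-\theta,-Z)$. The resulting game has payoff function $-h(n+1-k)$, prior mean $-\mu$ and rank function $-\Psi(-\kappa)$. Its greatest equilibrium corresponds to the complement of $\underline A$. This gives all the statements about $\underline p_i$. ∎

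### B. Proof of Theorem 2

Every estimator of the coarser structure is also an estimator of the finer one. For $\kappa\ge0$, Chebyshev's sum inequality gives $\Lambda_\kappa\ge t^*$, and so $t^*\le\Psi'(\kappa)\le\Psi(\kappa)$. For $\kappa\le0$, these inequalities are reversed.

Suppose that $t>t^*$ solves (3) for $\Psi'$. Then $t>\mu$, and so $t\le\Psi(\gamma(t-\mu))$. This forces $t\le t^+$. Solutions below $t^*$ are treated in the same way. ∎

### C. Proof of Theorem 3

The constants $L$ and $C$ above depend on the structure, so a different argument is needed. We rank the agents by their distance from taking the risky action. We then test this ranking against weights that use only the private signals. By the reflection above, it suffices to treat $\overline p_i$.

*The ranking.* Put $\varepsilon=\sqrt{\sigma/\gamma}$ and $\theta=\mu+\varepsilon\omega_0$, so that $\omega=(\omega_0,Z)$ is standard Gaussian. Agent $i$ observes the orthogonal projection $Q_i\omega$ on a subspace $V_i$. By Assumption 1, $V_i\cap V_j=\{0\}$ for $i\ne j$. Regard $\overline A_i$ as a nonempty subset of $V_i$, and define

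$$\ell_i(\omega)=\operatorname{dist}(Q_i\omega,\overline A_i),\qquad \ell=\min_i\ell_i,\qquad R_i=\#\{j:\ell_j\le\ell_i\}.$$

The functions $\ell_i$ and $\ell$ are 1-Lipschitz. Almost everywhere on $\{\ell_i>0\}$, the gradient of $\ell_i$ is a unit vector in $V_i$. The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree [19]. Hence $\{\ell_i=\ell_j>0\}$ is a null set.

Take types $v\in V_i$ and $v'\in\overline A_i$. The posterior of $\omega$ at $v$ is the posterior at $v'$ translated by $v-v'$. Under this coupling, an agent $j$ who takes the risky action before the translation has $\ell_j\le|v-v'|$ after it. The posterior mean of $\theta$ changes by at most $\varepsilon|v-v'|$. Use $\Pi_i[\overline A](v')\ge0$ and let $|v-v'|$ decrease to $\operatorname{dist}(v,\overline A_i)$. This gives

$$E[h(R_i)\mid y_i]\ge E[\theta\mid y_i]-\varepsilon\ell_i. \tag{8}$$

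*Reduction to a smoothed probability.* Let $P^t$ be the law of $\omega$ when the mean of $\theta$ is changed to $t$, with the strategies held fixed. The function $q(t)=P^t(\ell=0)$ is continuous. We show that

$$\sup_{t\ge t_1}q(t)\to0\quad\text{uniformly over structures}. \tag{9}$$

This suffices. Indeed, $q$ dominates the convolution of $\overline p_i$ with $\mathcal N(0,\varepsilon^2)$, so $\int_{t_1}^{t_2}\overline p_i\le3\int_{t_1}^{t_2}q$ for small $\varepsilon$.

If $\ell_i=0$, then $E[\theta\mid y_i]\le h(n)$. Also $|e_i|\le1$, because $y_i$ contains $x_i$. By Lemma 5, $\sup_{t\ge h(n)+1}q(t)\to0$ uniformly over structures.

Suppose that (9) fails. Then for every small $\eta>0$ there is a sequence of structures, with $\sigma\to0$, such that

$$t_\sigma:=\max\{t:q(t)\ge\eta\}\in[t_1,h(n)+1].$$

We may assume that $t_\sigma\to t$. Put $t_\sigma'=\max(t_\sigma,\mu)$, $t'=\max(t,\mu)$ and $P'=P^{t'_\sigma}$. Then $P'(\ell=0)\le\eta$.

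*The nearest agents.* By the Gaussian Poincaré inequality, a 1-Lipschitz function has variance at most one under any translate of the standard Gaussian law. Thus the mean of $\ell$ under $P^{t_\sigma}$ is at most $\eta^{-1/2}$. The law $P'$ is a translate of $P^{t_\sigma}$ by a vector of length $(t'_\sigma-t_\sigma)/\varepsilon$, so

$$\varepsilon E'\ell\le t'-t+o(1).$$

Along a subsequence, $\varepsilon E'\ell_i\to c_i\in[0,\infty]$ for each $i$. Then $\varepsilon\ell_i\to c_i$ in $P'$-probability, and $c:=\min_ic_i\le t'-t$. Let $S=\{i:c_i=c\}$. Outside an event of $P'$-probability at most $\eta+o(1)$, the ranks $(R_i)_{i\in S}$ form a permutation of $1,\dots,|S|$.

*The test.* Put $\kappa=\gamma(t'_\sigma-\mu)\ge0$ and $w_i=e^{\kappa\xi_i-\kappa^2/2}$. The probability measure $w_iP'$ has density proportional to $e^{\kappa x_i/\sigma}$ with respect to the true prior. This density is a function of $y_i$, so we may integrate (8) against it. The measure $w_iP'$ is a translate of $P'$ by a vector of length $\kappa$, and under it $\theta$ has mean $t'_\sigma$. Hence, for $i\in S$,

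$$E'[w_ih(R_i)]\ge t'-c-o(1)\ge t-o(1).$$

Let $R_i^0$ be the rank of $\xi_i$ among $\xi_1,\dots,\xi_n$. Outside the exceptional event, rearrangement and the monotonicity of $h$ give

$$\sum_{i\in S}w_ih(R_i)\le\sum_{i\in S}w_ih(R_i^0).$$

By (4), $E'[w_ih(R_i^0)]=\Psi_0(\kappa)$. By Cauchy–Schwarz, the exceptional event adds at most $We^{\kappa^2/2}\sqrt{\eta+o(1)}$ per agent. Therefore

$$t\le\Psi_0\big(\gamma\max(t-\mu,0)\big)+C'\sqrt\eta,$$

where $C'$ depends only on $h,\gamma,\mu$.

Since $t_1>\max J_0$, the continuous function $t-\Psi_0(\gamma\max(t-\mu,0))$ is positive on $[t_1,h(n)+1]$. For small $\eta$, this is a contradiction. ∎

### D. Proof of Theorem 4

We bound the derivative in $\kappa$ of each ratio in (2). The two agents of a pair are treated together, so that a better-informed agent compensates for a worse-informed one.

By Lemma 5, for $\kappa\ne0$ the weights $e^{\kappa X_i}$ range exactly over

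$$w_i=f_i(P_iZ)\exp\big(\kappa\langle e_i,Z\rangle-\kappa^2|e_i|^2/2\big),$$

where $f_i$ is positive and integrable. Fix the $f_i$ and let $\kappa$ vary. Then $Ew_i$ is constant, and $\partial_\kappa w_i=w_is_i$ with $s_i=\langle e_i,Z-\kappa e_i\rangle$.

Fix $i\ne j$, and let $\Gamma=\{w_i>w_j\}$. Ties have probability zero and $E[w_is_i]=0$. Differentiating under the expectation gives

$$\partial_\kappa E|w_i-w_j|=2E[w_is_i;\Gamma]-2E[w_js_j;\Gamma]. \tag{10}$$

The event $\Gamma$ depends only on the projection of $Z$ on

$$D_{ij}=D_i+D_j+\mathbb R(e_i-e_j).$$

Write $e_i=e_{ij}+e_i'$ and $e_j=e_{ij}+e'_j$, where $e_{ij}\perp D_{ij}$ and $e_i',e_j'\in D_{ij}$. The vector $e_{ij}$ gives the error of the best unbiased linear estimator based on $(y_i,y_j)$. Thus $|e_{ij}|^2=1/\beta_{ij}$, and

$$|e_i'|^2+|e_j'|^2=\Delta_{ij}^2.$$

Under the law reweighted by $w_i$, the variable $\langle e_{ij},Z-\kappa e_i\rangle$ is centered and independent of $\Gamma$. Under the same law, $\langle e_i',Z-\kappa e_i\rangle$ is $\mathcal N(0,|e_i'|^2)$, because $e_i'\perp D_i$. Put

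$$p_1=E[w_i;\Gamma],\quad p_2=E[w_i;\Gamma^c],\quad q_1=E[w_j;\Gamma],\quad q_2=E[w_j;\Gamma^c].$$

Lemma 9 in the Appendix gives

$$|E[w_is_i;\Gamma]|\le|e_i'|\sqrt{2p_1p_2/\pi},\qquad |E[w_js_j;\Gamma]|\le|e_j'|\sqrt{2q_1q_2/\pi}.$$

By the definition of $\Gamma$, we have $p_1\ge q_1$ and $p_2\le q_2$. Hence

$$2(p_1p_2+q_1q_2)=(p_1+q_1)(p_2+q_2)+(p_1-q_1)(p_2-q_2)\le\tfrac14(Ew_i+Ew_j)^2.$$

Combining these bounds with (10) and Cauchy–Schwarz,

$$\big|\partial_\kappa E|w_i-w_j|\big|\le\frac{\Delta_{ij}}{\sqrt\pi}\,(Ew_i+Ew_j).$$

Sum over pairs. Each ratio in (2) then has the stated Lipschitz constant on each of the half-lines $\kappa>0$ and $\kappa<0$, and so does the infimum. Since $\Psi$ is continuous at zero, the first claim follows.

Now consider a relay protocol. Its observations form a tree rooted at $\theta$, in which each vertex $v$ equals its parent $v^-$ plus independent noise of standard deviation $r_v\sigma$. We have the least-norm identity $b^\top(CC^\top)^{-1}b=\min\{|z|^2:Cz=b\}$. It shows that the precision of a set $O$ of observations is

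$$\min\Big\{\sum_v\frac{(u_v-u_{v^-})^2}{r_v^2}\ :\ u=0\text{ at the root},\ u=1\text{ on }O\Big\}.$$

Let $u^i$ and $u^j$ be minimizers for agents $i$ and $j$. Then $\min(1,\max(u^i,u^j))$ is admissible for their pooled observations. On each edge, its squared increment is at most the sum of those of $u^i$ and $u^j$. Hence $\beta_{ij}\le\beta_i+\beta_j$.

Label the pair so that $1\le\beta_i\le\beta_j$. Then

$$\Delta_{ij}^2\le\frac1{\beta_i}+\frac1{\beta_j}-\frac2{\beta_i+\beta_j}\le\frac1{\beta_i}\le1.$$

If $(n-1)\gamma<2\sqrt\pi$, the right side of (3) is therefore a contraction in $t$, and Theorem 1(a) applies. ∎

## V. Explicit Bounds for the Complete Network

In the sharing pattern of [7], each agent sends her signal to every other agent through a channel with noise of standard deviation $\tau=r\sigma$. Put

$$\chi=\frac{(n-1)\gamma}{2\sqrt\pi},$$

so that the critical value without communication is $\chi=1$.

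**Corollary 8.** *Consider this sharing pattern with the linear payoff. Limit uniqueness holds for every $\mu$ if*

$$\chi<\sqrt{1+n/r^2},$$

*and it fails at $\mu=t^*$ if*

$$\chi>\sqrt{1+(n+2)/r^2}.$$

*For $n=2$, we have $\Psi(\kappa)=1+\Phi\big(\kappa r/\sqrt{2(r^2+4)}\big)$, and the second bound is the exact critical value.*

*Proof.* Adding the precisions of independent observations gives

$$\beta_i=\frac{r^2+n}{1+r^2},\qquad\beta_{ij}=\frac{2(r^2+n)}{2+r^2},\qquad \Delta_{ij}^2=\frac{r^2}{r^2+n}.$$

The first claim follows from Theorems 4 and 1(a).

For the second, $s:=|\nu_{ij}|$ is the least standard deviation of the difference between unbiased linear estimators of agents $i$ and $j$. By symmetry and convexity, we may give both agents the same weights: $a$ on the agent's own signal, $b$ on the partner's message, and $c$ on each other message. Then

$$s^2=\min_{a+b+(n-2)c=1}2\big[(a-b)^2+r^2b^2+(n-2)r^2c^2\big]=\frac{2r^2}{r^2+n+2}.$$

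Test $w_i-w_j$ against the sign of $\kappa\langle\nu_{ij},Z-\kappa(e_i+e_j)/2\rangle$. This gives

$$E|w_i-w_j|\ge(Ew_i+Ew_j)\big(2\Phi(|\kappa|s/2)-1\big).$$

By (2),

$$|\Psi(\kappa)-t^*|\ge(n-1)\big(\Phi(|\kappa|s/2)-\tfrac12\big). \tag{11}$$

If $\chi>\sqrt2/s$, then $\Psi(\gamma(t-t^*))-t$ is positive just above $t^*$ and negative just below it. By Theorem 1(b), $\overline p_i\to1$ and $\underline p_i\to0$ near $t^*$.

For $n=2$, choose $a_i\in e_i+D_i$ with $a_1-a_2=\nu_{12}$. The errors $X_i=\langle a_i,Z\rangle-\kappa|a_i|^2/2$ attain equality in (11), which gives the formula for $\Psi$. Its slope is largest at zero, so the second bound is exact. ∎

For example, with ten agents and $\tau=\sigma$, sharing multiplies the critical prior precision by a factor between $3.31$ and $3.61$. As $r\to0$, the factor grows like $1/r$. At $r=0$, however, every threshold in $[1,n]$ is an equilibrium.

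## VI. Conclusion

For symmetric binary-action global games with pairwise nonsingular Gaussian noise, we reduced the small-noise limit of the extremal equilibria to one scalar equation, for all but countably many prior means. The equation depends on the information structure only through a measure of how closely the agents can make their estimates agree. Noisy communication can only improve that agreement, and so it weakens the hold of the prior. For linear payoffs, the strict Morris–Shin condition gives limit uniqueness on every relay network.

These are limit results, and we have not proved exact uniqueness at a fixed positive $\sigma$. We also leave open whether the constant $2\sqrt\pi$ in Theorem 4 extends from relay protocols to all linear protocols.

## Appendix

*Proof of Lemma 5.* A linear statistic of agent $i$ has the form

$$u^\top y_i=\theta\,u^\top b_i+\sigma\langle C_i^\top u,Z\rangle.$$

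Let $D_i=\{C_i^\top u:u^\top b_i=0\}$, and let $e_i$ be the shortest vector in $\{C_i^\top u:u^\top b_i=1\}$. Then $e_i\perp D_i$ and $|e_i|^2=1/\beta_i$, and $y_i\mapsto(m_i,d_i)$ is a linear bijection. Adding $sb_i$ to $y_i$ adds $s$ to $m_i$ and leaves $d_i$ unchanged. This proves item 1.

The row space of $C_i$ is $D_i+\mathbb Re_i$, and two different row spaces meet only at zero. So $D_i\cap D_j=\{0\}$, which gives $\|P_jP_i\|<1$. If $e_i-e_j$ belonged to $D_i+D_j$, some vector of $e_i+D_i$ would lie in both row spaces. No such vector is zero, which proves item 2.

Finally, $\theta$, $\langle e_i,Z\rangle$, $P_iZ$ and the remaining coordinates of $Z$ are independent. Item 3 is the scalar Gaussian updating formula for the observation $m_i=\theta+\sigma\langle e_i,Z\rangle$. ∎

**Lemma 9.** *If $G$ is standard normal and $\Gamma$ is any event of probability $p$, then $|E[G;\Gamma]|\le\sqrt{2p(1-p)/\pi}$.*

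*Proof.* This classical bound has a short proof. The left side is largest when $\Gamma$ is a tail of $G$. It then equals $e^{-z^2/2}/\sqrt{2\pi}$, where $\Phi(z)=p$. The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$, so $(2p-1)^2\le1-e^{-z^2}$. Hence $e^{-z^2}\le4p(1-p)$. ∎
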